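# Tracking Pure Adaptive Search at Bounded Cost per Iteration on a Class of Sparse Global Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Adaptive Search draws each point uniformly from the region that improves on its predecessor. Its iteration count is linear in the dimension $d$, but one iteration may cost exponentially many function evaluations. We show that, for a class of multimodal problems, it suffices to perform each iteration by rejection in $k$ random coordinates, with $k$ independent of $d$. In these problems each variable interacts with boundedly many others, has a bounded effect on the objective, and has a non-negligible set of values that preserve feasibility. The Boltzmann distributions must satisfy an entropy inequality, which we prove at all positive temperatures for hyperfinite interaction graphs, such as paths, grids and planar graphs. The objective may be discontinuous, and the feasible region disconnected or discrete. From a nearly uniform start, in high dimension and with high probability, the algorithm needs $O(d)$ evaluations to reach any level that Boltzmann sampling at a fixed temperature misses with exponentially small probability. On the way it avoids any given exponentially small part of the improving regions. If the objective is Lipschitz and the coordinate sections of the feasible region are intervals, it also moves at the speed of Pure Adaptive Search, up to an arbitrarily small multiple of $d$ iterations. No deterioration is ever accepted. The constants are very large.

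**Key words.** Pure adaptive search, simulated annealing, random search, global optimization, entropy factorization

## 1. Introduction

This paper concerns the problem

$$\max f(x)\quad\text{subject to } x=(x_1,\dots,x_d)\in S, \tag{P}$$

where $S$ is a measurable subset of a product of $d$ probability spaces and $f$ is bounded and measurable, with supremum $f^*$ on $S$. An algorithm may test feasibility and compare function values. We measure its progress by

$$s(x)=-\log\big(\text{fraction of } S \text{ on which } f\ge f(x)\big).$$

Pure Adaptive Search (Patel *et al.*, 1988; Zabinsky and Smith, 1992) draws each point uniformly from the current improving region. In the absence of ties, the increments of $s$ are independent exponential variables with mean one. After $n$ iterations, therefore, $s\approx n$. For Lipschitz problems on convex bodies this gives an iteration count linear in $d$, however many local optima there are. The obstacle is the cost of an iteration, since rejection sampling takes $e^{s(x)}$ trials on average.

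Romeijn and Smith (1994) designed the cooling schedule of their annealing algorithm Hide-and-Seek to imitate this ideal. On a multimodal test problem with a chain structure, and with a tolerance proportional to $d$, they observed linearly many record values. They also observed, and left unexplained, that temperature zero performed remarkably well. Two questions arise. Can an implementable algorithm provably follow Pure Adaptive Search on multimodal problems? Does it have to accept deteriorations?

We study a simple improving algorithm. It picks $k$ coordinates at random and redraws them until the point is feasible and no worse, giving up after a fixed number of trials. Our hypotheses are a sparsity condition (Section 2.1), an entropy inequality for the Boltzmann distributions (Section 2.2), and a nearly uniform starting point. The target is any level that a Boltzmann distribution at a fixed temperature misses with exponentially small probability. Given $\eta>0$, a value of $k$ independent of $d$ yields each of the following with probability at least $1-\eta$, for large $d$.

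- The target is reached in $O(d)$ function evaluations.
- Until then, the iterates avoid any given set that occupies a fraction at most $e^{-\eta d}$ of each improving region.
- If $f$ is Lipschitz and the coordinate sections of $S$ are intervals, then $|s(X_n)-n|\le\eta d$ until the target is reached.

The entropy inequality holds whenever the interaction graphs are hyperfinite. This covers the test problem just mentioned, with target $f^*-\varepsilon d$ for any $\varepsilon>0$.

The result does not come from searching large neighborhoods. The $k$ chosen variables almost never interact, and *maximizing* over them gets trapped (Proposition 4.3). When they are redrawn subject only to a nonnegative total gain, some get worse and the others pay for it. We show that they then behave much like a Boltzmann sample, at a temperature determined by the current point. The algorithm thus generates its own cooling schedule.

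Section 2 introduces the random walk and proves that it avoids small sets. Section 3 compares it with Pure Adaptive Search and with earlier methods. Section 4 verifies the hypotheses for hyperfinite problems and gives examples.

## 2. Improving Random Walks

### 2.1. A CLASS OF PROBLEMS AND A CLASS OF WALKS

Each $x_i$ ranges over a standard Borel probability space $(\Omega_i,\lambda_i)$, such as a union of intervals or a finite set. Write $\lambda_A$ for the product of the $\lambda_i$ over $i\in A$, and $\lambda$ for the full product. Fix $K\ge2$. We call (P) *$K$-sparse* if $S\neq\emptyset$ and the following conditions hold.

(i) The function $f$ is a sum of measurable terms, and $S$ is defined by measurable constraints. There is a graph $\Gamma$ on $\{1,\dots,d\}$, with degrees at most $K$, such that each term and each constraint involves only the variables of a clique.

(ii) Changing one variable changes $f$ by at most $K$.

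(iii) Each $\Omega_i$ contains a set of *safe* values, of measure at least $1/K$. Replacing a coordinate of a feasible point by a safe value gives a feasible point.

Condition (iii) is vacuous when $S$ is the whole product space. For $x\in S$, let $S_A(x)$ be the set of $y\in S$ that agree with $x$ outside $A$. We call $f(y)-f(x)$ the *gain* of $y$, and put

$$v_A(x)=\lambda_A\{y\in S_A(x):f(y)\ge f(x)\}.$$

If $v_A(x)>0$, let $U_A(x,\cdot)$ be $\lambda_A$ conditioned on this set. The progress of $x$ is $s(x)=\log(\lambda(S)/v_{\{1,\dots,d\}}(x))$.

A $K$-sparse problem is called *Lipschitz* if each $\Omega_i$ is $[0,1]$ with Lebesgue measure, $f$ is $K$-Lipschitz in each variable, and each section $S_i(x)$ is an interval.

Let $k\ge2$ and $N=k^k$.

**Subspace Search**

*Step 0:* Choose $X_0\in S$ and set $n=0$.

*Step 1:* Draw independent uniform indices $i_1,\dots,i_k$, and let $A=\{i_1,\dots,i_k\}$.

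*Step 2:* Form independent candidates by redrawing the coordinates of $X_n$ in $A$ from $\lambda_A$. Stop at the first feasible candidate with nonnegative gain, or after $N$ candidates.

*Step 3:* Let $X_{n+1}$ be the successful candidate, or $X_n$ if there is none. Increase $n$ and return to Step 1.

Let $P$ be the Markov kernel of this walk, and let $u(x)$ be the expected gain of one iteration from $x$.

**LEMMA 2.1.** *The restriction $\lambda|_S$ satisfies $\lambda|_SP\le k^2\lambda|_S$.*

*Proof.* Fix $A$ and the coordinates outside $A$. A successful move from $x$ has density at most $\min\{N,1/v_A(x)\}$ with respect to $\lambda_A$. The points of the section with $v_A\le t$ have measure at most $t$. Successful moves therefore contribute a density of at most $\int_0^1\min\{N,1/t\}\,dt=1+\log N$. Staying in place contributes at most $1$, and $2+k\log k\le k^2$. □

### 2.2. BOLTZMANN DISTRIBUTIONS AND ENTROPY

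Fix $B>0$. For $0\le b\le B$, let $\pi_b$ be the distribution on $S$ with $\lambda$-density $g_b\propto e^{bf}$. Its temperature is $1/b$, and $\pi_0$ is uniform on $S$. Let $G_A$ be the kernel that redraws the coordinates in $A$ from their conditional distribution under $\pi_b$. Define

$$\ell_A(b,x)=\log\int_{S_A(x)}e^{b(f(y)-f(x))}\,\lambda_A(dy).$$

The density of $G_A(x,\cdot)$ at $y\in S_A(x)$ is $e^{-\ell_A(b,y)}$. By (i), $\ell_A$ is additive over the connected components of $A$ in $\Gamma$. By (ii) and (iii),

$$|\ell_A|\le c_1|A|,\qquad c_1=BK+\log K. \tag{1}$$

For finite measures, put $H(\mu|\mu')=\int\log(d\mu/d\mu')\,d\mu$. This quantity is jointly convex, and it does not increase when a Markov kernel is applied to both arguments. For $\mu$ with bounded density on $S$, the chain rule gives

$$J_A(\mu):=H(\mu|\mu G_A)=H(\mu|\pi_b)-H(\mu G_A|\pi_b)=J_A^\lambda(\mu)+\int\ell_A(b,x)\,\mu(dx). \tag{2}$$

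Here $J^\lambda_A(\mu)$ is the mean relative entropy, with respect to $\lambda_A$, of the conditional law of the coordinates in $A$ given the others.

A class of $K$-sparse problems is *$B$-factorizing* if for every $\delta>0$ there is $C\ge1$ such that

$$H(\mu|\pi_b)\le C\sum_{i=1}^dJ_i(\mu)+\delta d \tag{3}$$

for all problems in the class, all $b\in[0,B]$, and all probability measures $\mu$ with bounded density on $S$. With $\delta=0$ this is approximate tensorization of entropy, a standard certificate of rapid mixing (Caputo *et al.*, 2015; Chen *et al.*, 2021). The term $\delta d$ allows for slow mixing.

Throughout Sections 2 and 3 we fix a $B$-factorizing class and a number $\varepsilon>0$. We consider a problem in the class and a *target* $\bar f$ such that

$$\pi_B\{f<\bar f\}\le e^{-\varepsilon d}. \tag{4}$$

Let $\tau$ be the first $n$ with $f(X_n)\ge\bar f$.

The letter $c$ denotes positive constants that depend only on the class, $K$, $B$ and $\varepsilon$. "For large $k$ and $d$" means for $k\ge k_0$ and $d\ge d_0(k)$. These thresholds may also depend on the tolerances in the statement, but not on the particular problem or target.

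**LEMMA 2.2.** *Let $\mu$, $C$ and $\delta$ be as in (3), and let $A$ be the set of $n\le d$ independent uniform indices. Then*

$$\mathbb E J_A(\mu)\ge\rho_n\big(H(\mu|\pi_b)-\delta d\big),\qquad \rho_n=1-\Big(1-\frac1{Cd}\Big)^n\in\Big[\frac n{2Cd},\frac nd\Big].$$

*Proof.* By (2) and (3), one update at a uniform index replaces $H(\mu|\pi_b)-\delta d$ by at most $1-1/(Cd)$ times itself, in expectation. Iterate this $n$ times. Since $G_{i_1}\cdots G_{i_n}G_A=G_A$, we have $H(\mu G_A|\pi_b)\le H(\mu G_{i_1}\cdots G_{i_n}|\pi_b)$. □

Our reference distribution is the mixture $\nu=B^{-1}\int_0^B\pi_b\,db$. Its density $g$ is an increasing function of $f$.

**LEMMA 2.3.** *We have $\nu P\le k^2\nu$. For large $d$, also $\pi_b\le cd\,\nu$ for all $b\in[0,B]$.*

*Proof.* The first claim follows from Lemma 2.1, because $g$ never decreases along the walk. For the second, $|\partial_b\log g_b|\le Kd$. Hence $g_{b'}\ge g_b/e$ whenever $|b'-b|\le1/(Kd)$. □

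### 2.3. THE TEMPERATURE OF A POINT

Put

$$\ell(b,x)=\frac1d\sum_{i=1}^d\ell_i(b,x),\qquad m(b,x)=\partial_b\ell(b,x).$$

Then $m(b,x)$ is the mean gain of $G_i$ at a uniform index $i$. Its derivative in $b$ is an average of variances, so it lies in $[0,K^2]$. The function $-d\,\ell$ is the log pseudo-likelihood of Besag (1975).

**LEMMA 2.4.** (a) *There are constants $r\in(0,K/2]$ and $\gamma_0>0$ such that the set $W=\{x\in S:m(B,x)\ge2r\}$ satisfies*

$$\pi_b(\{f<\bar f\}\setminus W)\le e^{-\gamma_0d}$$

*for all $b\in[0,B]$ and large $d$.*

(b) *For each $\zeta>0$ there is $\gamma>0$ such that*

$$\pi_b\{x:\ell(b',x)\le\ell(b,x)-\zeta\}\le e^{-\gamma d}$$

*for all $b,b'\in[0,B]$ and large $d$.*

*Proof.* Let $\pi_b(F)>0$ and $\mu=\pi_b(\cdot\mid F)$. Draw $n\le d$ independent uniform indices, forming a set $A$. On average, at most $(K+1)n^2/d$ of them are equal or adjacent to another. Additivity and (1) give

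$$|\mathbb E\ell_A-n\ell|\le2c_1(K+1)n^2/d.$$

Let $J'_A$ denote $J_A$ with $b'$ in place of $b$. We have $J_A(\mu)\le H(\mu|\pi_b)=-\log\pi_b(F)$. Hence (2) gives, with $c_2=4c_1(K+1)$,

$$-\log\pi_b(F)\ge\mathbb EJ'_A(\mu)-n\int\big(\ell(b',x)-\ell(b,x)\big)\mu(dx)-c_2n^2/d. \tag{5}$$

For (b), the right side is at least $n(\zeta-c_2n/d)$. Take $n$ to be a small multiple of $d$.

For (a), take $F=\{f<\bar f\}\setminus W$ and $b'=B$. By (4), $H(\mu|\pi_B)\ge\varepsilon d$. Let $C_1$ correspond to $\delta=\varepsilon/2$ in (3). Lemma 2.2 gives $\mathbb EJ'_A(\mu)\ge n\varepsilon/(4C_1)$. By convexity, $\ell(B,x)-\ell(b,x)\le2Br$ on $F$. With $r=\min\{K/2,\varepsilon/(16BC_1)\}$, the right side of (5) is at least $n(\varepsilon/(8C_1)-c_2n/d)$. Again take $n$ to be a small multiple of $d$. □

Put $\omega=k^{-1/3}$, and assume $\omega\le r$. Choose a grid in $[0,B]$ that contains both endpoints, has mesh at most $\omega$, and has at most $B/\omega+2$ points. For $x\in W$, let $\beta=\beta(x)$ be the least grid point with $m(\beta,x)\ge2\omega$. Then

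$$\beta=0\quad\text{or}\quad m(\beta,x)\le(2+K^2)\omega. \tag{6}$$

Define $w_A(x)=\ell_A(\beta,x)-\log v_A(x)$. The indicator of a nonnegative gain is at most $e^{\beta(f(y)-f(x))}$. Therefore $w_A(x)\ge0$ and

$$U_A(x,\cdot)\le e^{w_A(x)}G_A(x,\cdot)\qquad\text{at } b=\beta(x). \tag{7}$$

We call the indices $i_1,\dots,i_k$ *regular* for $x$ if both of the following hold.

- They are distinct and pairwise nonadjacent.
- Under $G_A(x,\cdot)$ at $b=\beta$, the gain is within $\omega k$ of $km(\beta,x)$ with probability at least $1/2$.

Set

$$w=\log2+B(3+K^2)k^{2/3},\qquad k_1=\lfloor rk/(2K)\rfloor .$$

The next lemma shows that the exponent in (7) is usually of smaller order than $k$.

**LEMMA 2.5.** *For large $k$ and $d$, and every $x\in W$:*

(a) *The indices are regular with probability at least $1-k^{-2}$.*

(b) *Regular indices satisfy $w_A(x)\le w$ and $v_A(x)\ge k/N$. Moreover, $u(x)\ge e^{-w}/2$.*

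(c) *Given any values of $i_1,\dots,i_{k_1}$, the probability that $v_A(x)\ge k/N$ is at least $3/4$.*

*Proof.* (a) For each $j$, independently draw $i_j$ and then a point from $G_{i_j}(x,\cdot)$. The $k$ gains are i.i.d. in $[-K,K]$ with mean $m(\beta,x)$. By Hoeffding's inequality, their sum deviates from its mean by more than $\omega k$ with probability at most $2\exp(-k^{1/3}/(2K^2))$. For distinct nonadjacent indices, this sum is distributed as the gain under $G_A(x,\cdot)$. By Markov's inequality, the indices are irregular with probability at most

$$4\exp(-k^{1/3}/(2K^2))+(K+1)k^2/d.$$

(b) The points whose gain is within $\omega k$ of $km(\beta,x)$ have gain at least $\omega k\ge1$. By (6), their $\lambda_A$-measure is at least

$$\tfrac12\exp\big(\ell_A(\beta,x)-\beta(m(\beta,x)+\omega)k\big)\ge e^{\ell_A(\beta,x)-w}\ge e^{-w}v_A(x).$$

Thus $w_A\le w$ and $v_A\ge e^{-c_1k-w}\ge k/N$. Step 2 then succeeds with probability at least $1-e^{-k}$. Hence $u(x)\ge(1-k^{-2})(1-e^{-k})e^{-w}$.

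(c) Apply the argument of (a), at $b=B$, to the remaining $k-k_1\ge3k/4$ indices. Their mean total gain is at least $3rk/2$. So, with probability at least $3/4$, these indices are distinct, pairwise nonadjacent and different from the first $k_1$, and their gain exceeds $rk/2$ with conditional probability at least $1/2$. By (1), this gain occurs on a set of measure at least $e^{-c_1k}/2$. Now give the first $k_1$ coordinates safe values. Feasibility is preserved, and at most $Kk_1\le rk/2$ is lost. Hence $v_A\ge K^{-k}e^{-c_1k}/2\ge k/N$. □

### 2.4. AVOIDANCE OF SMALL SETS

Write $D(\mu)=H(\mu|\nu)$. Since $t\log t\ge-1$, restricting $\mu$ to a subset increases $D$ by at most $1$. For the same reason,

$$\mu\{d\mu/d\nu>a\}\le(D(\mu)+1)/\log a\qquad(a>1). \tag{8}$$

**PROPOSITION 2.6.** *Let $\delta$ and $C$ be as in (3), and put $\rho=\rho_{k_1}$. For large $k$ and $d$, every measure $\mu$ on $W$ with bounded density and mass at most one satisfies*

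$$D(\mu P)\le(1-\rho/2)D(\mu)+\rho\delta d+ck^{2/3}.$$

*Proof.* We first split the kernel. Let $I=(i_1,\dots,i_k)$ and $A_1=\{i_1,\dots,i_{k_1}\}$. Let $p(x,I)$ be the success probability of Step 2 if $v_A(x)\ge k/N$, and zero otherwise. Put

$$\kappa(x,I)=\frac{p(x,I)}{\mathbb E[p(x,I)\mid i_1,\dots,i_{k_1}]}.$$

By Lemma 2.5(c), $\kappa\le2p\le2$ on $W$. The conditional mean of $\kappa$ given $i_1,\dots,i_{k_1}$ is one. Hence

$$P_1(x,\cdot)=\mathbb E[\kappa(x,I)U_A(x,\cdot)]\qquad\text{and}\qquad P_2=2P-P_1$$

are Markov kernels from $W$ to $S$, and $P$ is their average.

Suppose first that $\mu$ is a probability measure and that $\beta(x)$ takes a single value $\beta$, $\mu$-almost surely. Lemma 2.1 gives $\lambda|_WP_2\le2k^2\lambda$. Therefore

$$H(\mu P_2|\lambda)\le H(\mu|\lambda)+\log(2k^2). \tag{9}$$

To treat $P_1$, let $h=d\mu/d\pi_\beta$. Let $h_A$ be its conditional expectation under $\pi_\beta$ given the coordinates outside $A$. The marginal density of $\mu$ in those coordinates is $h_Ag_\beta e^{\ell_A}$, and the marginal density of $\kappa\mu$ is at most twice this. The kernel $U_A$ preserves that marginal. On each section it produces a mixture of the distributions $U_A(x,\cdot)$, whose entropies relative to $\lambda_A$ are $-\log v_A(x)$. The chain rule and convexity give

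$$H(\mu P_1|\lambda)\le\mathbb E\int\kappa\,\big[\log2+\log g_\beta+\log h_A+w_A\big]\,d\mu. \tag{10}$$

We bound the last two terms. Wherever $\kappa>0$, we have $w_A\le c_1k+k\log k$. Lemma 2.5(a,b) then gives $\mathbb E[\kappa w_A]\le2w+1$. Next,

$$\int\kappa\log\frac{h_A}{h_{A_1}}\,d\mu\le2\int\frac{h_A}{h_{A_1}}\,d\mu\le2\int h_A\,d\pi_\beta=2.$$

Because $\kappa$ has conditional mean one,

$$\mathbb E\int\kappa\,[\log g_\beta+\log h_{A_1}]\,d\mu=H(\mu|\lambda)-\mathbb EJ_{A_1}(\mu).$$

Finally, Lemmas 2.2 and 2.3 give $\mathbb EJ_{A_1}(\mu)\ge\rho(D(\mu)-2\delta d)$ for large $d$. Insert these bounds in (10) and average with (9). The result is

$$H(\mu P|\lambda)\le H(\mu|\lambda)-\tfrac\rho2\big(D(\mu)-2\delta d\big)+ck^{2/3}. \tag{11}$$

For general $\mu$, write $\mu=\sum_\beta t_\beta\mu_\beta$, where $\mu_\beta$ is $\mu$ conditioned on $\beta(x)=\beta$. Multiply (11) for $\mu_\beta$ by $t_\beta$ and sum. The supports are disjoint, so

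$$\sum t_\beta D(\mu_\beta)\ge D(\mu),\qquad \sum H(t_\beta\mu_\beta|\lambda)=H(\mu|\lambda).$$

By convexity, $H(\mu P|\lambda)$ exceeds $\sum H(t_\beta\mu_\beta P|\lambda)$ by at most the logarithm of the number of grid points. So (11) holds for $\mu$, with a larger $c$.

It remains to note that $D(\mu)=H(\mu|\lambda)-\int\log g\,d\mu$, and that $g$ never decreases along the walk. □

Proposition 2.6 controls only an average. It does not prevent mass from leaking out of $W$ over a long run. We exclude this by combining it with the pointwise bound $\nu P\le k^2\nu$. Put $M=\lceil4Ke^w\rceil$, and call $X_0$ a *$\delta_0$-start* if its law has entropy at most $\delta_0d$ relative to $\pi_0$.

**THEOREM 2.7.** *Let $\gamma,\eta>0$. There is $\delta_0>0$ such that the following holds for large $k$ and $d$. For every $\delta_0$-start and every set $F$ with $\nu(F)\le e^{-4\gamma d}$,*

$$\Pr[\tau\le Md\ \text{ and }\ X_n\in W\setminus F\text{ for all }n<\tau]\ge1-\eta .$$

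*Proof.* We may assume $4\gamma\le\gamma_0$. Enlarge $F$ by $\{f<\bar f\}\setminus W$. By Lemma 2.4(a), $\nu(F)\le e^{-3\gamma d}$. Kill the walk at the first time $\tau'$ at which it is outside $W'=W\cap\{f<\bar f\}$.

*One period.* Apply Proposition 2.6 with $\delta=\gamma/40$, and divide time into periods of $n_0=\lceil9/\rho\rceil$ iterations. Consider a probability measure $\mu\le e^{2\gamma d}\nu$ on $W'$. After one period, the surviving mass satisfies

$$D\le e^{-9/2}\,2\gamma d+2\delta d+\frac2\rho(ck^{2/3}+1)\le\frac{\gamma d}{10}.$$

The last inequality holds for large $k$, because $\rho\ge k_1/(2Cd)$. Put $a_0=e^{\gamma d/4}$. By (8), the mass that now has $\nu$-density above $a_0$ is at most $1/2$.

By scaling, a measure $\mu\le e^{\gamma d}\nu$ on $W'$ of mass $t$ is carried in one period to a measure bounded by

$$a_0\nu+\big(\text{a measure of mass at most } t/2+e^{-\gamma d}\big). \tag{12}$$

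This is trivial when $t<e^{-\gamma d}$, and otherwise follows by normalizing $\mu$.

*Many periods.* Let $\theta=k^{2n_0}+1$ and $a_l=a_0\theta^l$. Let $L$ be the largest $l$ with $a_l\le e^{\gamma d}$. Since $n_0\le20Cd/k_1$, we have $L\ge c'k/\log k$, with $c'>0$ independent of $k$ and $d$.

We *prune* the walk by additional random killing. At time zero we cut its $\nu$-density down to at most $a_0$. At the end of each period we cut it down to at most $a_L$. With $\delta_0=\gamma\eta/10$, Lemma 2.3 and (8) show that the initial pruning removes mass at most $\eta/2$.

Let $t_{j,l}$ be the mass of the positive part of $\mu_j-a_l\nu$, where $\mu_j$ is the surviving law after period $j$, before pruning. Let $\mu_0$ be the surviving law after the initial pruning. Then $t_{0,l}=0$ and $t_{j,0}\le1$.

At the start of a period, split the law into its minimum with $a_l\nu$ and the remainder. By Lemma 2.3, the first part ends the period below $a_l(\theta-1)\nu$. The remainder obeys (12). Since $a_l(\theta-1)+a_0\le a_{l+1}$,

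$$t_{j+1,l+1}\le t_{j,l}/2+e^{-\gamma d}.$$

Hence $t_{j,L}\le2^{-L}+2e^{-\gamma d}$ for all $j$. At most $Mk$ periods end by time $Md$, so the later prunings remove mass at most $Mk(2^{-L}+2e^{-\gamma d})$. This is below $\eta/4$ for large $k$ and $d$, because $\log M=O(k^{2/3})$.

*Conclusion.* At every time, including just before it is killed, the pruned walk has law at most $\theta a_L\nu\le e^{2\gamma d}\nu$. For the original walk it follows that

$$\Pr[X_n\in F\text{ for some }n\le\min\{\tau',Md\}]\le3\eta/4+(Md+1)e^{-\gamma d}.$$

If $\tau'>Md$, Lemma 2.5(b) gives $\sum_{n<Md}u(X_n)\ge2Kd$, whereas the total gain is at most $Kd$. The difference between these two quantities is a martingale with variance at most $MdK^2k^2$. So $\Pr[\tau'>Md]\le Mk^2/d$. Finally, $X_{\tau'}\notin F$ implies $f(X_{\tau'})\ge\bar f$, that is, $\tau'=\tau$. □

## 3. Subspace Search and Pure Adaptive Search

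### 3.1. CONVERGENCE IN LINEAR TIME

Call $F\subset S$ *$\eta$-thin* if

$$\lambda\{x\in F:f(x)\ge t\}\le e^{-\eta d}\,\lambda\{x\in S:f(x)\ge t\}\qquad\text{for all }t<\bar f.$$

Before it reaches the target, Pure Adaptive Search enters such a set with probability at most $e^{-\eta d}$ per iteration. Subspace Search inherits this form of uniformity.

**THEOREM 3.1.** *Fix a $B$-factorizing class of $K$-sparse problems, and let $\varepsilon,\eta>0$. There is $\delta_0>0$ such that the following holds for large $k$ and $d$. Take any problem in the class, any target satisfying (4), any $\delta_0$-start and any $\eta$-thin set $F$. Then, with probability at least $1-\eta$:*

(a) *the target is reached after at most $Mk^kd$ candidates, where $M$ does not depend on $d$;*

(b) *$X_n\notin F$ for all $n<\tau$.*

*Proof.* For $b>0$ we have $e^{bf(x)}=\int be^{bt}1\{t\le f(x)\}\,dt$. So $\nu$ is a mixture of the uniform distributions on the sets $\{x\in S:f(x)\ge t\}$. Each of these gives $F\cap\{f<\bar f\}$ mass at most $e^{-\eta d}$. Apply Theorem 2.7 to this set. □

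### 3.2. THE IMPLICIT COOLING SCHEDULE

In this subsection and the next, the problems are Lipschitz. Put

$$\sigma(x)=\log(\lambda(S)g(x)),\qquad b^*(x)=\frac{\int_0^Bb\,g_b(x)\,db}{\int_0^Bg_b(x)\,db}.$$

Then $\sigma$ is a convex function of $f(x)$, with derivative $b^*(x)\in[0,B]$. We will show that three inverse temperatures nearly agree. They are the global quantity $b^*(x)$, the minimizer $\hat b(x)$ of $\ell(\cdot,x)$ on $[0,B]$, and the reciprocal mean gain $1/u(x)$.

Call an index $i$ *rich* at $x$ if the image of Lebesgue measure on $S_i(x)$ under the gain dominates $K^{-1}$ times Lebesgue measure on $[0,r]$.

**LEMMA 3.2.** (a) *At each $x\in W$, at least $rd/K$ indices are rich, and $\partial_bm(b,x)\ge c_3$ on $[0,B]$ for a constant $c_3>0$.*

(b) *For each $\zeta>0$ there is $\gamma>0$ such that, for large $d$,*

$$\nu\{x\in W:|b^*(x)-\hat b(x)|>3\zeta\}\le e^{-\gamma d}.$$

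*Proof.* (a) The supremum of the gain on $S_i(x)$ lies in $[0,K]$. Its average over $i$ is at least $m(B,x)\ge2r$, so it exceeds $r$ for at least $rd/K$ indices. For such an index, the gain is a $K$-Lipschitz function on an interval and takes every value in $[0,r]$. The index is therefore rich. Under $G_i(x,\cdot)$, the law of the gain dominates $e^{-BK}/K$ times Lebesgue measure on $[0,r]$. This bounds its variance from below.

(b) On $W$ we have $m(\hat b,x)\ge0$, with equality unless $\hat b=0$. Suppose $|b-\hat b(x)|>2\zeta$. By (a), moving $b$ a distance $\zeta$ towards $\hat b(x)$ lowers $\ell(b,x)$ by at least $c_3\zeta^2$. Lemma 2.4(b) then gives

$$\pi_b\{x\in W:|b-\hat b(x)|>2\zeta\}\le2e^{-\gamma'd}$$

for some $\gamma'>0$ and all $b$.

Now draw $b$ uniformly from $[0,B]$, and then $x$ from $\pi_b$. The point $x$ has law $\nu$, and $b^*(x)=\mathbb E[b\mid x]$. If $|b^*-\hat b|>3\zeta$, the conditional probability of $|b-\hat b|>2\zeta$ is at least $\zeta/B$. The set in question thus has $\nu$-measure at most $(2B/\zeta)e^{-\gamma'd}$. □

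**LEMMA 3.3.** *Let $0<\zeta<1$. For large $k$ and $d$, every $x\in W$ satisfies $|1/u(x)-\hat b(x)|\le3\zeta$.*

*Proof.* By Lemma 3.2(a), $|\beta-\hat b|\le\omega+2\omega/c_3$. It therefore suffices to show $|1/u-\beta|\le2\zeta$.

*Sums of uniform variables.* Let $\Phi_n(t)$ be the probability that a sum of $n$ independent uniform variables on $[0,r]$ is at least $t$. This function is log-concave, so its hazard rate $\chi_n=-(\log\Phi_n)'$ is nondecreasing. Let $z(b)$ be the mean of the density proportional to $e^{bt}$ on $[0,r]$.

By Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2), $-n^{-1}\log\Phi_n(nz)\to\psi(z)$ for $z<r$. The limit is convex and continuously differentiable. It vanishes for $z\le r/2$, and $\psi'(z(b))=b$ for $b\ge0$. Derivatives of convex functions converge along with the functions when the limit is differentiable. Hence

$$\chi_n(nz)\to\psi'(z)\quad\text{uniformly for } z\le z_1,\text{ for each }z_1<r. \tag{13}$$

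*Marking.* With probability at least $1-2k^{-2}$, the indices are regular and at least $rk/(2K)$ of them are rich. Fix such indices. Mark each rich coordinate at random, with a probability that depends on its gain. Choose this probability so that the marked part of $\lambda_i$ has image exactly $K^{-1}$ times Lebesgue measure on $[0,r]$. Let $n$ be the number of marks. Let $\Sigma_1$ and $\Sigma_0$ be the sums of the marked and the unmarked gains.

Under $G_A(x,\cdot)$ at $b=\beta$, rich coordinates are marked independently, each with probability at least $re^{-BK}/K$. Given the marks, the marked gains are i.i.d. with mean $z(\beta)$. If $\beta>0$, then (6) and regularity show that the total gain has mean $O(k^{2/3})$, since its variance is $O(k)$. For fixed $\xi>0$, Hoeffding's inequality shows that the conditions

$$n\ge ck,\qquad|\Sigma_1/n-z(\beta)|\le\xi,\qquad\Sigma_0+\Sigma_1\le\xi n\ \text{ if }\beta>0$$

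fail with probability exponentially small in $k$. By (7) and $w=O(k^{2/3})$, the same is true under $U_A(x,\cdot)$.

Under $U_A(x,\cdot)$ we also have $\Sigma_0+\Sigma_1\ge0$. The conditions then imply $-\Sigma_0/n\le z(\beta)+\xi$, and $-\Sigma_0/n\ge z(\beta)-2\xi$ if $\beta>0$. Take $\xi$ small. It follows that the event

$$n\ge ck,\qquad|\psi'(-\Sigma_0/n)-\beta|\le\zeta/2 \tag{14}$$

has $U_A$-probability at least $1-k^{-2}$.

*The gain.* Under $U_A(x,\cdot)$, condition on the marks and on $\Sigma_0$. Then $\Sigma_1$ is a sum of $n$ uniform variables, conditioned to be at least $-\Sigma_0$. The total gain thus has the nondecreasing hazard rate $t\mapsto\chi_n(t-\Sigma_0)$. On the event (14), this rate is within $\zeta$ of $\beta$ for $0\le t\le\sqrt k$, by (13). So the conditional mean gain is at least $(1-e^{-\zeta\sqrt k})/(\beta+\zeta)$. If $\beta>\zeta$, it is at most $1/(\beta-\zeta)$.

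All excluded events, including failure of Step 2, have total probability $O(k^{-2})$. The gain always lies in $[0,Kk]$. Hence $|1/u-\beta|\le2\zeta$ for large $k$. □

### 3.3. THE SPEED OF THE SEARCH

**THEOREM 3.4.** *Fix a $B$-factorizing class of $K$-sparse Lipschitz problems, and let $\varepsilon,\eta>0$. There is $\delta_0>0$ such that the following holds for large $k$ and $d$. For any problem in the class, any target satisfying (4) and any $\delta_0$-start,*

$$\Pr\big[\,|s(X_n)-n|\le\eta d\ \text{ for all }n<\tau\,\big]\ge1-\eta .$$

*Proof.* Assume $\eta<1$ and put $\zeta=\eta/(9K)$.

We first compare $s$ with $\sigma$. Since $g$ is a probability density and increases with $f$, we have $\sigma\le s$. Also $-\log(cd)\le\sigma\le BKd$, and $\pi_0\{s>t\}\le e^{-t}$. For each integer $j$,

$$\nu\{j\le\sigma<j+1,\ s>\sigma+\zeta d\}\le e^{j+1}\pi_0\{s>j+\zeta d\}\le e^{1-\zeta d}.$$

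Only $O(d)$ values of $j$ occur, so $\nu\{s>\sigma+\zeta d\}$ is exponentially small.

Apply Theorem 2.7 to the union of this set and the set in Lemma 3.2(b), and use Lemma 3.3. With probability at least $1-\eta/3$, we have $\tau\le Md$ and, for all $n<\tau$,

$$0\le s(X_n)-\sigma(X_n)\le\zeta d,\qquad|1/u(X_n)-b^*(X_n)|\le6\zeta. \tag{15}$$

The entropy bound on the start gives $\Pr[s(X_0)>\zeta d]\le(\delta_0d+1)/(\zeta d)$. For small $\delta_0$, therefore, $|\sigma(X_0)|\le\zeta d$ with probability at least $1-\eta/3$.

Let $\Delta_j=f(X_{j+1})-f(X_j)\in[0,Kk]$. Consider the martingales

$$\sum_{j<n}(\Delta_j-u(X_j))\qquad\text{and}\qquad\sum_{j<n}b^*(X_j)(\Delta_j-u(X_j)).$$

By Doob's inequality, both stay within $d^{2/3}$ of zero up to time $Md$, with probability at least $1-\eta/3$.

Suppose that all three events occur, and let $n<\tau$. Since $\sum_j\Delta_j\le Kd$, (15) gives

$$\Big|\sum_{j<n}b^*(X_j)u(X_j)-n\Big|\le6\zeta\sum_{j<n}u(X_j)\le6\zeta(Kd+d^{2/3}).$$

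Convexity of $\sigma$ gives

$$0\le\sigma(X_n)-\sigma(X_0)-\sum_{j<n}b^*(X_j)\Delta_j\le Kk\sum_{j<n}\big(b^*(X_{j+1})-b^*(X_j)\big)\le BKk.$$

Thus $|\sigma(X_n)-\sigma(X_0)-n|\le7K\zeta d$ for large $d$, and so $|s(X_n)-n|\le9K\zeta d=\eta d$. □

### 3.4. COMPARISON WITH OTHER METHODS

The polynomial guarantees we know for methods modelled on Pure Adaptive Search rest on convexity. Zabinsky *et al.* (1993) prove an $O(d^{5/2})$ bound for Improving Hit-and-Run on elliptical programs. Reaume *et al.* (2001) implement the iterations by Markov chain sampling, with a polynomial bound for convex programs. Kalai and Vempala (2006) obtain a polynomial bound for annealing on convex bodies. Vempala and Wibisono (2026) sample nonconvex bodies under isoperimetry and a volume growth condition. The improving regions considered here may be disconnected. The law $s\approx n$ also underlies nested sampling (Skilling, 2006), where it is derived by assuming exact draws from the improving region.

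When a planar interaction graph is given explicitly, approximation schemes follow by decomposing it (Lipton and Tarjan, 1980; Baker, 1994). The tractability of the examples below is therefore not new. Subspace Search sees neither the graph nor the terms of $f$. Our results describe its whole trajectory, and (3) does not require a decomposition.

Several ideas in the proof come from elsewhere.

- Exchanging energy under a constraint on the total is the principle of microcanonical simulation (Creutz, 1983). Lemma 2.5 is a form of the equivalence of ensembles.
- Deriving global information from small entropy dissipation goes back to Holley (1971). Liu *et al.* (2024) use this idea for slowly mixing algorithms, and Proposition 4.1 belongs to the same tradition.
- Jourdain *et al.* (2015) show that a common acceptance test couples the coordinates through a mean field, for smooth product targets at positive temperature. Whitelam (2026) describes improving search with small steps as noisy gradient descent.

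## 4. Implementation and Examples

### 4.1. STARTING POINT

If $S$ is the whole product space, draw $X_0$ from $\lambda$. Otherwise, draw each coordinate from $\lambda_i$ conditioned on its safe set. This point is feasible, and its law has entropy at most $d\log K$ relative to $\pi_0$. Then apply $G_i$, with $b=0$, at independent uniform indices. By convexity and the proof of Lemma 2.2 with $\delta=\delta_0/2$, $O(d)$ updates produce a $\delta_0$-start. Each update takes at most $K$ feasibility tests on average.

### 4.2. HYPERFINITE PROBLEMS

A family of graphs is *hyperfinite* (Elek, 2007) if for each $\xi>0$ there is $q$ with the following property. Every member can be broken into components of at most $q$ vertices by deleting at most a fraction $\xi$ of its vertices. Examples are graphs of bounded bandwidth, subgraphs of a grid of fixed dimension, and planar graphs of bounded degree (Lipton and Tarjan, 1980).

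**PROPOSITION 4.1.** *A class of $K$-sparse problems whose graphs form a hyperfinite family is $B$-factorizing for every $B$.*

*Proof.* We use tensorization of entropy (Ledoux, 2001, Proposition 5.6). It states that entropy relative to a product measure is at most the sum, over the factors, of the conditional relative entropies given all other factors. Applied conditionally to $\lambda_A$, it gives $J^\lambda_A\le\sum_{i\in A}J^\lambda_i$. By (1) and (2), for a probability measure $\mu$,

$$J_A(\mu)\le\sum_{i\in A}J_i(\mu)+2c_1|A|. \tag{16}$$

Delete a set $R$ of at most $\xi d$ vertices, leaving components $Q$ of size at most $q$. Write $\pi=\pi_b$, and let $\mu_R$ and $\pi_R$ be the marginals on $R$. Given the coordinates in $R$, $\pi$ is a product over the components. Hence

$$H(\mu|\pi)\le H(\mu_R|\pi_R)+\sum_QJ_Q(\mu). \tag{17}$$

*The deleted set.* Let $R^+$ consist of $R$ and its neighbors, and let $x,z\in S$. Consider a point that equals $x$ on $R$, is safe on $R^+\setminus R$, and equals $z$ elsewhere. It is feasible, because each constraint sees either $x$ or $z$ with some coordinates made safe. Since $\pi=\pi G_{R^+}$, (1) shows that the density of $\pi_R$ at $x$ is at least $e^{-2c_1|R^+|}$. Also $H(\mu_R|\lambda_R)\le J_R^\lambda(\mu)$, by convexity. Therefore

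$$H(\mu_R|\pi_R)\le\sum_{i\in R}J_i(\mu)+c_1(2K+3)\xi d .$$

Choose $\xi$ so that the last term is at most $\delta d/2$. This fixes $q$.

*The components.* Fix $Q$. Put $\mathcal J=\sum_{i\in Q}J_i(\mu)$ and $t=\|\mu-\mu G_Q\|$, the total variation distance. Let $G$ consist of two successive sweeps of the kernels $G_i$, $i\in Q$.

The first sweep makes all of $Q$ safe with probability at least $e^{-2c_1q}$. The second can then reach any point of the section through feasible points, with density at least $e^{-c_1q}$. So $G\ge\alpha G_Q$, where $\alpha=e^{-4c_1q}$. Since $G_QG=G_Q$ and $(\mu-\mu G_Q)G_Q=0$, it follows that $\|\mu G-\mu G_Q\|\le(1-\alpha)t$. Pinsker's inequality gives $\|\mu-\mu G\|\le2q\sqrt{\mathcal J}$. Hence

$$t\le2q\sqrt{\mathcal J}/\alpha. \tag{18}$$

Write $\mu=\mu'+\mu''$, where $\mu'=\min\{\mu,\mu G_Q\}$ has mass $1-t$. Then

$$J_Q(\mu')=H(\mu'|\mu G_Q)-H(\mu'G_Q|\mu G_Q)\le-(1-t)\log(1-t)\le t.$$

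The quantity $J_i(\mu')+J_i(\mu'')-J_i(\mu)$ is a conditional mutual information between $x_i$ and the label of the part. It is therefore at most the binary entropy $h_2(t)$. The functional $J_Q$ is convex and homogeneous, hence subadditive. Applying (16) to the normalization of $\mu''$ gives

$$J_Q(\mu)\le\mathcal J+t+qh_2(t)+2c_1qt .$$

By (18), there is $\mathcal J_0>0$, depending only on $c_1$, $q$ and $\delta$, such that $J_Q(\mu)\le\mathcal J+\delta/2$ whenever $\mathcal J\le\mathcal J_0$. Otherwise (16) gives $J_Q(\mu)\le(1+2c_1q/\mathcal J_0)\mathcal J$. There are at most $d$ components, so (17) yields (3). □

**COROLLARY 4.2.** *Fix a class as in Proposition 4.1, and numbers $\varepsilon\in(0,1)$ and $\Lambda>0$. Then Theorem 3.1, and for Lipschitz problems Theorem 3.4, hold for every target with*

$$\lambda\{x\in S:f(x)\ge\bar f+\varepsilon d\}\ge e^{-\Lambda d}.$$

*In particular, the target $\bar f=f^*-2\varepsilon d$ is allowed in each of the following cases:*

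(a) *every point of every $\Omega_i$ has measure at least $1/K$;*

(b) *the problem is Lipschitz, and $S$ is closed and convex.*

*In case* (b), *$\tau\le d\log(K/\varepsilon)+\eta d+1$ with probability at least $1-\eta$.*

*Proof.* We have $\pi_B\{f<\bar f\}\le e^{(\Lambda-B\varepsilon)d}$, so (4) holds with $B=1+\Lambda/\varepsilon$. In case (a), an optimal point has measure at least $K^{-d}$.

In case (b), shrink $S$ towards an optimal point by the factor $\varepsilon/K$. The image is feasible, and $f\ge f^*-\varepsilon d$ on it. Its measure is $(\varepsilon/K)^d\lambda(S)$, and $\lambda(S)\ge K^{-d}$. This gives the hypothesis, and also $s(X_n)\le d\log(K/\varepsilon)$ for $n<\tau$. The bound on $\tau$ now follows from Theorem 3.4. □

Case (a) includes maximum cut, maximum independent set and minimum vertex cover on planar graphs of bounded degree.

### 4.3. TWO MULTIMODAL PROBLEMS

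To study growth with dimension, Romeijn and Smith (1994, Section 4.3) maximized

$$-0.1\Big(\sin^2(3\pi x_1)+\sum_{j<d}(x_j-1)^2\big(1+\sin^2(3\pi x_{j+1})\big)+(x_d-1)^2\big(1+\sin^2(2\pi x_d)\big)\Big)$$

over $[-10,10]^d$, with a tolerance proportional to $d$. After rescaling, this is a Lipschitz problem whose graph is a path, so Corollary 4.2(b) applies. With high probability, Subspace Search meets any such tolerance with linearly many improving points and linearly many evaluations. It does so at the speed of Pure Adaptive Search.

The second example shows that the algorithm needs both several coordinates and a random choice of improvement. For even $d$, let $f(x)=\sum_{j=1}^{d/2}\varphi(x_{2j-1},x_{2j})$ on $[0,1]^d$, where

$$\varphi(a,a')=(1-3\max\{a,a'\})^++2(3\min\{a,a'\}-2)^+ .$$

Corollary 4.2(b) applies to this problem too.

**PROPOSITION 4.3.** *Start uniformly. Either run Steps 1–3 with $k=1$ and any $N$, or fix any $k$ and replace Step 2 by exact maximization over $S_A(X_n)$. After $o(d^2)$ iterations, $f^*-f(X_n)\ge d/20$ with probability tending to one.*

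*Proof.* With probability tending to one, $d/18+o(d)$ pairs start in $[0,1/3)^2$. On this square $0<\varphi\le1$, whereas $\max\varphi=2$. Leaving the square by changing one coordinate makes $\varphi$ zero. Neither method ever lowers an individual term. So a pair can leave only when both of its coordinates are selected. The expected number of such selections is at most $k^2/d$ per iteration, and hence $o(d)$ in total. □

## 5. Concluding Remarks

For sparse problems that satisfy (3), a search that never accepts a worse point reaches Boltzmann levels in linearly many evaluations. In the Lipschitz case it follows Pure Adaptive Search to leading order, at bounded cost per iteration. Temperatures enter only in the analysis. Lemma 3.3 identifies the temperature as the mean gain of one iteration.

The results have three limitations. First, the constants $k$, $N$ and $d_0$ supplied by the proof are far too large for practical use. Second, the errors are proportional to $d$. Some loss of accuracy is to be expected, since Corollary 4.2(a) contains problems that are NP-hard to solve exactly. Third, we redraw random coordinates, whereas Hide-and-Seek moves along a random line, and we prove nothing about Hide-and-Seek itself. It remains open whether the results extend to constraints that involve all the variables at once.
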